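# Sharp conditions for the comparison principle in regime-switching dam-reservoir control with discontinuous penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality equation of a dam-reservoir system with regime-switching inflows is a weakly coupled Hamilton–Jacobi system on an interval, with a state constraint and a discontinuous additive penalty. Yoshioka and Yoshioka proved a comparison theorem for its steady version when the penalty has two jumps. We characterize the bounded penalties that allow such a theorem, assuming a positive discount rate and continuous coercive Hamiltonians. For given convex Hamiltonians, comparison holds under every continuous perturbation of the running cost if and only if each penalty is continuous almost everywhere and its lower envelope is everywhere a limit of values at continuity points. Comparison holds for all Hamiltonians, convex or not, if and only if, in addition, the lower and upper envelopes are such limits from opposite sides of each interior point. For the finite-horizon dam model with a continuously moving target range, we also give a necessary and sufficient condition for comparison to hold for all horizons and penalty weights.

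# 1. Introduction

The operation of a dam has to reconcile water supply and flood control with the ecology of the reservoir and the river. Stochastic control is a natural framework for this task [1–3]. Operating rules are commonly expressed through thresholds of the stored volume, so the resulting optimality equations have discontinuous coefficients.

Yoshioka and Yoshioka [1] studied a reservoir whose inflow follows a Markov chain, with a constant penalty outside a target interval. Their main theorem [1, Proposition 2] is a comparison principle for the steady optimality equation. Solutions are constrained viscosity solutions [4], and the discontinuity is interpreted through semicontinuous envelopes in the sense of Ishii [5, 6].

Several sufficient conditions for such comparison principles are known. Tourin [7], Soravia [8], and Deckelnick and Elliott [9] used one-sided conditions on the discontinuous term. On an interval, the condition of [9] forces this term to have one-sided limits. Coclite and Risebro [10] treated finitely many jumps. Chen and Hu [11] and De Zan and Soravia [12] obtained uniqueness results covering piecewise continuous coefficients. Soravia [8] and Garavello and Soravia [13] identified the extremal solutions of Bellman equations with discontinuous costs. This gives necessary and sufficient conditions for uniqueness, expressed through the associated control problems.

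Other approaches change the notion of solution or add conditions at the discontinuities. Examples are the measurable theory of Camilli and Siconolfi [14], the stratified theory presented by Barles and Chasseigne [15], the nonconvex junction theory [16, 17], and the definition without envelopes in [18].

Three questions motivate this paper. First, which penalties allow comparison, in terms of the penalty alone? Second, what changes for nonconvex Hamiltonians, which arise under model ambiguity? Third, does comparison survive when the target range moves? An extension to the time-dependent equation is asserted without proof in [1].

Proposition 1 answers the first two questions for steady, discounted, coercive systems on an interval. It covers oscillating penalties and Cantor sets of discontinuities. Necessity means that, when the conditions fail, a suitable continuous running cost or Hamiltonian produces two Lipschitz solutions. The convex sufficiency statement is close in spirit to [8, 13, 14]. To our knowledge, the two characterizations and the nonconvex comparison theorem are new. Proposition 3 answers the third question for the dam model. In particular, comparison and existence of a continuous solution can both fail for an affine threshold.

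Section 2 describes the model. Section 3 treats time-independent penalties, Section 4 treats moving target ranges, and Section 5 concludes.

# 2. Mathematical model

## 2.1 Water balance dynamics

We use the model of [1]. Set $\Omega=[0,\bar V]$, $\mathring\Omega=(0,\bar V)$, and $J=\{0,\dots,I\}$. The regime $\alpha_t$ is a Markov chain on $J$ with switching rates $\lambda_{ij}\ge0$. The water volume must stay in $\Omega$ and obeys
$$dV_t=\big(Q_{\alpha_t}-q_t+\varpi(t,V_t)\big)\,dt .$$
Here $Q_i$ is the inflow, $q_t\in[\underline q,\bar q]$ is the controlled outflow, and $\varpi$ is Lipschitz continuous with constant $L$. As in [1], we assume the capacity condition
$$\underline q<Q_i+\varpi(t,v)<\bar q\quad\text{for all }(t,v,i). \tag{1}$$

## 2.2 Objective function and the optimality equation

The operator minimizes the expected integral of $f(t,q_t,\alpha_t)+g_{\alpha_t}(t,V_t)$, discounted at rate $\delta\ge0$. The function $f\ge0$ is continuous and the penalties $g_i$ are bounded. The choice in [1] is
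$$g_i(t,v)=y\,\chi_{\{v\notin[a_t,b_t]\}},\qquad y>0,\quad 0<a_t<b_t<\bar V. \tag{2}$$
Set
$$\mathcal L_i\Phi=\delta\Phi_i+\sum_{j\ne i}\lambda_{ij}(\Phi_i-\Phi_j),\qquad \kappa_i=\delta+\sum_{j\ne i}\lambda_{ij},$$
$$F_i(t,v,p)=\max_{\underline q\le q\le\bar q}\{-(Q_i-q+\varpi(t,v))p-f(t,q,i)\}. \tag{3}$$
The optimality equation is
$$-\partial_t\Phi_i+\mathcal L_i\Phi+F_i(t,v,\partial_v\Phi_i)=g_i,\qquad \Phi_i(T,\cdot)=0. \tag{4}$$
Its steady version, for which we always assume $\delta>0$, is
$$\mathcal L_i\Phi+F_i(v,\Phi_i')=g_i(v). \tag{5}$$

In Section 3 the Hamiltonians need not have the form (3). We assume (H1) for (5) and (H2) for (4).

**(H1)** Each $F_i$ is continuous, and $F_i(v,p)\to+\infty$ as $|p|\to\infty$, uniformly in $v\in\Omega$.

**(H2)** Each $F_i$ is continuous on $[0,T]\times\Omega\times\mathbb R$, and for some $C_0>0$ and some modulus $\mu$,
$$F_i(t,v,p)\ge |p|/C_0-C_0,\qquad |F_i(t,v,p)-F_i(s,v,p)|\le C_0|t-s||p|+\mu(|t-s|).$$

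By (1), the Hamiltonian (3) satisfies (H2), and its steady version satisfies (H1).

# 3. Mathematical analysis

## 3.1 Constrained viscosity solutions

We regard $g_i$ as given for $v\in\mathring\Omega$. Its upper and lower semicontinuous envelopes on the closed domain are $g_i^*$ and $g_{i*}$. Super- and subdifferentials $D^+$ and $D^-$ are taken relative to the closed domain.

***Definition 1***

*A bounded upper semicontinuous $\varphi=(\varphi_i)$ on $[0,T]\times\Omega$ is a sub-solution of (4) if $\varphi(T,\cdot)\le0$,*
$$-\tau+\mathcal L_i\varphi+F_i(t,v,p)\le g_i^*\quad\text{for }t<T,\ v\in\mathring\Omega,\ (\tau,p)\in D^+\varphi_i(t,v),$$
*and*
$$\varphi_i(t,v)=\limsup_{(s,x)\to(t,v),\ x\in\mathring\Omega}\varphi_i(s,x)\quad\text{for }v=0,\bar V. \tag{6}$$
*A bounded lower semicontinuous $\psi$ is a super-solution if $\psi(T,\cdot)\ge0$ and*
$$-\tau+\mathcal L_i\psi+F_i(t,v,p)\ge g_{i*}\quad\text{for }t<T,\ v\in\Omega,\ (\tau,p)\in D^-\psi_i(t,v).$$
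*A solution is a continuous function with both properties. For (5), omit $t$, $\tau$, and the terminal conditions. We say that comparison holds if $\varphi\le\psi$ for every sub-solution $\varphi$ and every super-solution $\psi$.*

*Remark 1*

This is the notion used in the proofs of [1]. The restriction of the controls at $v=0,\bar V$ made there disappears when the upper envelope of the Hamiltonian is taken. A condition such as (6) is indispensable, since otherwise the endpoint values of a sub-solution could be raised arbitrarily. The proof in [1] invokes continuity at this point, which implies (6).

The first lemma is Perron's method [6, 19] in our setting.

***Lemma 1***

*(i) Sub-solutions of (5) are Lipschitz on $\Omega$, and (5) has a solution. If comparison fails, it has two distinct ordered solutions.*

*(ii) If comparison holds for (4), then (4) has exactly one solution.*

**(Proof of Lemma 1)**

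A bounded upper semicontinuous function on an open interval is $K$-Lipschitz if all its supergradients satisfy $|p|\le K$. By (H1) and (6), steady sub-solutions are therefore Lipschitz on $\Omega$, with a constant depending only on the data and their supremum norm.

For large $C$, the constants $-C$ and $C$ are a sub- and a super-solution of (5). The same is true of $\mp C(T-t)$ for (4). At the endpoints this uses that $F_i$ is bounded below.

Let $\varphi\le\psi$ be a steady sub- and super-solution, or the pair $\mp C(T-t)$. Let $\mathcal S$ be the set of sub-solutions between them. Take the componentwise supremum of $\mathcal S$ for $v\in\mathring\Omega$, and let $\Phi$ be its upper envelope on the closed domain. Since $g_i^*$ is upper semicontinuous and $\mathcal L_i$ is nonincreasing in the components $j\ne i$, the usual argument for suprema [20, Lemma 4.2] shows that $\Phi$ is a sub-solution. Also $\Phi\le\psi$, by the uniform Lipschitz bound or by the continuity of $\psi$. Thus $\Phi$ is the largest element of $\mathcal S$.

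Suppose that $\Phi_*$ violates the $i$th super-solution inequality at a point $P_0$, with a $C^1$ function $\phi$ touching $\Phi_{i*}$ from below. Then $\phi(P_0)<\psi_i(P_0)$, since otherwise $\psi$ would violate it too. For small $r$, consider
$$\tilde\phi=\phi+r^2/4-|P-P_0|^2\quad\text{on }\{|P-P_0|<r\}.$$
This function lies below $\psi_i$ and satisfies the $i$th sub-solution inequality with the other components equal to $\Phi_j$. It lies below $\Phi_i$ where $|P-P_0|>r/2$. Replacing $\Phi_i$ by $\max\{\Phi_i,\tilde\phi\}$ on the ball gives a larger element of $\mathcal S$, which is impossible. Hence $\Phi_*$ is a super-solution.

In (ii), comparison gives $\Phi\le\Phi_*$, and the claim follows. In the steady case, we have found a solution between any ordered pair. If $\varphi\not\le\psi$, take a solution $\Phi^1$ between $\varphi$ and $C$, and then a solution $\Phi^2$ between $-C$ and the super-solution $\min\{\psi,\Phi^1\}$. They are ordered and distinct. □

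## 3.2 Conditions on the penalty

Let $g:\mathring\Omega\to\mathbb R$ be bounded, and let $\Gamma$ be its set of continuity points. Let $\Lambda_-(v)$ be the set of all limits of $g(v_n)$ with $v_n\in\Gamma$, $v_n<v$, and $v_n\to v$. Define $\Lambda_+(v)$ in the same way with $v_n>v$. We introduce three conditions.

**(A)** $\Gamma$ has full Lebesgue measure.

**(B)** $g_*(v)\in\Lambda_-(v)\cup\Lambda_+(v)$ for every $v\in\Omega$.

**(C)** For every $v\in\mathring\Omega$, one of the numbers $g_*(v)$, $g^*(v)$ belongs to $\Lambda_-(v)$ and the other belongs to $\Lambda_+(v)$.

Under (A), the points $v_n$ can be chosen in any subset of $\Gamma$ of full measure. We call a pair $(F,g)$ *admissible* if $g$ satisfies (A) and (B), and either $g$ satisfies (C) or $F$ is quasiconvex in $p$.

The next lemma is the core of the paper. It replaces doubling of the space variable by an analysis of the order of two derivatives. Testing with intermediate slopes is familiar from the treatment of a single junction by Lions and Souganidis [16]. Here the discontinuities may be dense.

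***Lemma 2***

*Let $F\in C(\mathbb R)$, let $(F,g)$ be admissible, and let $\sigma>0$. Let $u,w$ be Lipschitz on an open interval $O\subset\mathring\Omega$, and assume that for $v\in O$,*
$$F(p)\le g^*(v)-\sigma\ \ (p\in D^+u(v)),\qquad F(p)\ge g_*(v)+\sigma\ \ (p\in D^-w(v)). \tag{7}$$
*Set $z=u-w$, and let $E$ be the set of points of $O\cap\Gamma$ where $u$ and $w$ are differentiable. Then $z'\neq0$ on $E$, and the sign of $z'$ is nondecreasing on $E$. In particular, $z$ has no local maximum in $O$.*

**(Proof of Lemma 2)**

The set $E$ has full measure in $O$. On $E$ we have
$$F(u')\le g-\sigma<g+\sigma\le F(w'), \tag{8}$$
so $z'\ne0$. Call a pair $x<\bar x$ in $E$ a *reversal* if $z'(x)>0>z'(\bar x)$. A local maximum produces a reversal by integration, so it suffices to exclude reversals.

*Step 1: forbidden reversals.* Let $m\le g\le M$ on an open interval $O_1\subset O$. For $x<\bar x$ in $E\cap O_1$,
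$$u'(x)>p>u'(\bar x)\ \Longrightarrow\ F(p)<M, \tag{9}$$
$$w'(x)<p<w'(\bar x)\ \Longrightarrow\ F(p)>m. \tag{10}$$
Indeed, $u(v)-pv$ has an interior maximum on $[x,\bar x]$ in the first case, and $w(v)-pv$ has an interior minimum in the second.

Call $x\in E\cap O_1$ *high* if $g(x)>M-\sigma$, and *low* if $g(x)<m+\sigma$. By (8), $F(w')>M$ at high points and $F(u')<m$ at low points.

We claim that a reversal $(x,\bar x)$ cannot consist of a high point and a low point. Otherwise, let $p_1$ be the value of $w'$ at the high point, and let $p_2$ be the value of $u'$ at the low point. Then $F(p_1)>M\ge m>F(p_2)$, so $p_1\ne p_2$.

- Suppose that $x$ is the high point. If $p_1>p_2$, then $p_1$ violates (9). If $p_1<p_2$, then $p_2$ violates (10).
- Suppose that $\bar x$ is the high point. If $p_1<p_2$, then $p_1$ violates (9). If $p_1>p_2$, then $p_2$ violates (10).

This proves the claim.

If $F$ is quasiconvex and $O_1$ contains a low point, then $O_1$ contains no reversal at all. To see this, let $p_2$ be the value of $u'$ at the low point. For any $x\in E\cap O_1$, the interval $\{F\le g(x)\}$ contains $p_2$ and $u'(x)$, but not $w'(x)$. Hence $p_2-w'(x)$ has the sign of $z'(x)$, and a reversal would violate (10).

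*Step 2: localization.* Let $S$ be the relatively closed set of points of $O$ every neighborhood of which contains a reversal. Every reversal $(x,\bar x)$ satisfies
$$S\cap[x,\bar x]\ne\emptyset. \tag{11}$$
Indeed, a point of $E$ in the middle third forms a reversal with $x$ or with $\bar x$. Repeating this gives nested reversals that shrink to a point of $S$.

Moreover, $S\cap\Gamma=\emptyset$. Near a continuity point we can take $M-m<\sigma$, and then every point of $E\cap O_1$ is both high and low.

*Step 3: $S$ is empty.* Suppose not. Choose $s_0\in S$ with
$$(g^*-g_*)(s_0)<\inf_S(g^*-g_*)+\sigma/4 .$$
Set $M=g^*(s_0)+\sigma/4$ and $m=g_*(s_0)-\sigma/4$, and take $O_1\ni s_0$ on which $m\le g\le M$. For $s\in S\cap O_1$, the nonnegative numbers $M-g^*(s)$ and $g_*(s)-m$ have sum less than $3\sigma/4$. Hence
$$g^*(s)>M-\sigma,\qquad g_*(s)<m+\sigma\qquad(s\in S\cap O_1). \tag{12}$$
There is a reversal $(x,\bar x)$ in $O_1$. By (B) at $s_0$, there is also a low point in $O_1$. If $F$ is quasiconvex, this contradicts Step 1.

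Assume now (C). Let $s_1$ and $s_2$ be the least and greatest points of $S\cap[x,\bar x]$. Then $x<s_1\le s_2<\bar x$. By (11), $z'>0$ on $E\cap[x,s_1)$ and $z'<0$ on $E\cap(s_2,\bar x]$.

By (C) and (12) at $s_2$, there is a point $x_3\in(s_2,\bar x)$ that is high or low. By (C) and (12) at $s_1$, there are points $x_1\in(x,s_1)$ and $x_2\in(s_1,x_3)$, one high and the other low. Since $z'(x_1)>0$, Step 1 gives $z'(x_2)>0$. Thus both $(x_1,x_3)$ and $(x_2,x_3)$ are reversals. One of them consists of a high point and a low point, which is a contradiction.

Hence $S=\emptyset$, and by (11) there is no reversal. □

We next include the state constraint and semicontinuous super-solutions.

***Lemma 3***

*Let $F\in C(\mathbb R)$ be coercive, and let $(F,g)$ be admissible. Let $U$ be Lipschitz and $W$ be bounded and lower semicontinuous on $\Omega$. Let $U-W$ attain its maximum at $v_0\in\Omega$. Assume the following for some $c_1,c_2\in\mathbb R$.*

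*(i) $\limsup\,[F(p_n)-g^*(v_n)]\le c_1$ whenever $\mathring\Omega\ni v_n\to v_0$ and $p_n\in D^+U(v_n)$.*

*(ii) $\liminf\,[F(p_n)-g_*(v_n)]\ge c_2$ whenever $\Omega\ni v_n\to v_0$, $W(v_n)\to W(v_0)$, and $p_n\in D^-W(v_n)$ is bounded.*

*Then $c_2\le c_1$.*

**(Proof of Lemma 3)**

Suppose $c_2>c_1$. After adding a constant to $F$, we have $c_2=-c_1=2\sigma>0$. Choose $K>\operatorname{Lip}U$ such that $F(p)\ge\sup g+\sigma$ for $|p|\ge K$, and set
$$w(v)=\min_{x\in\Omega}\{W(x)+K|v-x|\}.$$
Then $w$ is $K$-Lipschitz and $U-\max(U-W)\le w\le W$. Hence $w(v_0)=W(v_0)$, and $U-w$ is maximal at $v_0$.

Let $p\in D^-w(v)$ with $|p|<K$. The minimizer defining $w(v)$ is $v$ itself, since otherwise $w$ would decrease at rate $K$ towards it. Therefore $p\in D^-W(v)$ and $|W(v)-W(v_0)|\le K|v-v_0|$. By (i), (ii), and the choice of $K$, the functions $u=U$ and $w$ satisfy (7) near $v_0$. The second inequality of (7) also holds at $v_0$ when $v_0$ is an endpoint. If $v_0\in\mathring\Omega$, this contradicts Lemma 2.

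Let $v_0=0$; the other endpoint follows by reflection. Shrink the neighborhood $[0,r)$ so that $g_*>g_*(0)-\sigma$ on it. By (B), there are points $x\in E$ arbitrarily close to $0$ with $g(x)<g_*(0)+\sigma$. For $p=U'(x)$ we have
$$F(p)<g_*(0)<g_*(v)+\sigma\qquad(0\le v<r).$$
Thus $w(v)-pv$ has no local minimum in $[0,r)$ relative to $\Omega$. Its minimum over $[0,x]$ is therefore attained at $x$, so $w'(x)\le U'(x)$. Lemma 2 now gives $(U-w)'>0$ almost everywhere in $(0,r)$. This contradicts maximality at $0$. □

## 3.3 Comparison theorem

The following is our main result.

***Proposition 1***

*Let $\delta>0$ and $\lambda_{ij}\ge0$, and let $g_i:\mathring\Omega\to\mathbb R$ be arbitrary bounded functions.*

*(a) If (H1) holds and every $(F_i,g_i)$ is admissible, then comparison holds for (5). There is exactly one solution, and it is Lipschitz.*

*(b) Fix Hamiltonians $F_i$ that satisfy (H1) and are convex in $p$. Comparison holds for (5) with right-hand sides $g_i+\ell_i$, for all $\ell_i\in C(\Omega)$, if and only if every $g_i$ satisfies (A) and (B).*

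*(c) Comparison holds for (5) for all Hamiltonians satisfying (H1) if and only if every $g_i$ satisfies (A), (B), and (C).*

*If the conditions in (b) or (c) fail, some equation of the corresponding family has two distinct Lipschitz solutions.*

**(Proof of Proposition 1)**

*Step 1: sufficiency.* Suppose that $\max_{v,j}(\varphi_j-\psi_j)=\Delta>0$ is attained at $(v_0,i)$. Take $U=\varphi_i$, $W=\psi_i$, and $F=F_i(v_0,\cdot)$. Since $\varphi$ is Lipschitz and $\psi$ is lower semicontinuous, the hypotheses of Lemma 3 hold with
$$c_1=-\mathcal L_i\varphi(v_0),\qquad c_2=-\mathcal L_i\psi(v_0).$$
But $c_2-c_1\ge\delta\Delta>0$, a contradiction. With Lemma 1, this proves (a). The "if" parts of (b) and (c) follow, since $\ell_i$ can be absorbed into $F_i$.

*Step 2: reduction of necessity to one regime.* Suppose that comparison fails for the scalar equation
$$\kappa_i u+F_i(v,u')=g_i+\ell \tag{13}$$
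with some $i$ and some $\ell\in C(\Omega)$. By Lemma 1, it has distinct solutions $\Psi_i\le u$. For $j\ne i$, let $\Psi_j$ solve $\kappa_j\Psi_j+F_j(v,\Psi_j')=g_j$. Set
$$\ell_j=\chi_{\{j=i\}}\ell-\sum_{k\ne j}\lambda_{jk}\Psi_k .$$
Then $\Psi$ solves the system with right-hand sides $g_j+\ell_j$. Replacing $\Psi_i$ by $u$ gives a sub-solution that is not below $\Psi$. By Lemma 1, the system has two solutions.

It remains to construct counterexamples for (13). We drop the index $i$.

*Step 3: $F$ is convex and (A) fails.* Set $F_{\min}(v)=\min_pF(v,p)$. For $c>0$, let $P(v,c)$ be the largest root of $F(v,p)=F_{\min}(v)+c$. The function $P$ is continuous, strictly increasing in $c$, and bounded for bounded $c$.

The bounded lower semicontinuous function $g_*$ has a continuous minorant that touches it at $0$. Subtracting $v$ from this minorant gives $k\in C(\Omega)$ with $k(0)=g_*(0)$ and $k<g_*$ on $(0,\bar V]$. For $\rho>0$, take Lipschitz functions $u,w$ with
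$$u'=P(v,g^*-k),\qquad w'=P(v,g_*-k+\rho)\quad\text{a.e.},\qquad \max(u-w)=\rho/\kappa .$$
Since $g^*>g_*$ on a set of positive measure, $\int_\Omega(u'-w')$ has a positive limit as $\rho\to0$. Hence $u(0)\le w(0)$ for small $\rho$. Fix such a $\rho$ and set $\ell=\kappa u+F_{\min}-k$.

At an interior point $v$, each $p\in D^+u(v)$ lies between the essential lower and upper limits of $u'$ at $v$. Convexity of $F$ and upper semicontinuity of $g^*$ give $F(v,p)\le (F_{\min}+g^*-k)(v)$. So $u$ is a sub-solution.

Let $v>0$ and $p\in D^-w(v)$. Left difference quotients and lower semicontinuity of $g_*$ give $p\ge P(v,g_*(v)-k(v)+\rho)$. Therefore
$$\kappa w+F(v,p)\ge g_*+\ell+\rho-\kappa(u-w)\ge g_*+\ell .$$
At $v=0$, every $p$ satisfies
$$\kappa w(0)+F(0,p)\ge\kappa u(0)+F_{\min}(0)=g_*(0)+\ell(0).$$
Thus $w$ is a super-solution, while $\max(u-w)>0$.

*Step 4: (A) holds and (B) fails at $v_0$.* Since $\Gamma$ is dense, there is $c>g_*(v_0)$ with $g^*\ge c$ near $v_0$. For large $N$, the function $k=c-N|v-v_0|$ satisfies $k\le g^*$ on $\Omega$. Let $p_0$ minimize $F(v_0,\cdot)$, and set
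$$u=p_0(v-v_0),\qquad \ell=\kappa u+F(v,p_0)-k,\qquad w=K|v-v_0|-\frac{c-g_*(v_0)}{\kappa}.$$
Then $u$ is a sub-solution. At $v_0$, the function $w$ satisfies the super-solution inequality for every $p$. At all other points of $\Omega$, its subgradients satisfy $|p|\ge K$. So $w$ is a super-solution for large $K$, while $u(v_0)>w(v_0)$. This completes (b).

*Step 5: (A) and (B) hold, and (C) fails at $v_0$.* By (b), only this case of (c) remains. Write $\xi=v-v_0$ and $\Lambda_\pm=\Lambda_\pm(v_0)$. These sets are nonempty and compact. After a reflection if necessary, one of two cases occurs:

1. $g^*(v_0)\notin\Lambda_-\cup\Lambda_+$.
2. Neither $g_*(v_0)$ nor $g^*(v_0)$ belongs to $\Lambda_-$.

Choose $c,d$ with $d<\min\Lambda_-\le\max\Lambda_-<c<g^*(v_0)$. In case 1, require also $c>\max\Lambda_+$ and set $w=0$. In case 2, require also $d>g_*(v_0)$ and set $w=2\max\{\xi,0\}$. In both cases set $u=\theta-|\xi|$, with $\theta>0$ small.

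Let $F_0$ be continuous and coercive, affine between the nodes $-1,0,1,2$, with
$$F_0(-1)=g_*(v_0)-1,\quad F_0(0)=c,\quad F_0(1)=d,\quad F_0(2)=g^*(v_0)+1 .$$
As $v\to v_0\pm$, density of $\Gamma$ gives $\liminf g^*\ge\min\Lambda_\pm$ and $\limsup g_*\le\max\Lambda_\pm$. Hence $u$ and $w$ are a sub- and a super-solution of $\kappa u+F_0(u')=g$ in a punctured neighborhood of $v_0$. The inequalities also hold at $v_0$. For $u$, this is because $\max_{[-1,1]}F_0=c<g^*(v_0)$. For $w$, we have $F_0(0)=c>g_*(v_0)$ in case 1, and $\min_{[0,2]}F_0=d>g_*(v_0)$ in case 2.

Now set
$$F(v,p)=F_0(p)+N\max\big\{-|\xi|,\ \min\{|\xi|,\ |\xi|+2p\xi\}\big\}.$$
The added term equals $-N|\xi|$ on $D^+u(v)$ for $v\in\mathring\Omega$. It equals $N|\xi|$ on $D^-w(v)$ for $v\in\Omega$. For large $N$, the two inequalities therefore hold globally with $\ell=0$, while $u(v_0)>w(v_0)$. Apply Step 2 with $F_j=|p|$ in the other regimes, and absorb the $\ell_j$ into the Hamiltonians. This completes (c). □

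*Remark 2*

The following examples show the range of Proposition 1.

- Let $g=y\chi_{\{v\notin\omega\}}$ with $\omega\subset\mathring\Omega$ compact. Then (A) says that $\partial\omega$ is a null set, and (B) says that $\omega$ is the closure of its interior. Here they imply (C), because at a point of $\partial\omega$ the sets $\Lambda_\pm$ are nonempty with union $\{0,y\}$. The case $\omega=[a,b]$ recovers [1, Proposition 2], but $\partial\omega$ may also be a null Cantor set.
- Conditions (A)–(C) hold if $g$ has one-sided limits everywhere and each value lies between them. The jumps may be dense.
- The function $\sin(1/(v-v_0))$, set to $0$ at $v_0\in\mathring\Omega$, satisfies (A)–(C). Its product with $\chi_{\{v>v_0\}}$ satisfies (A) and (B) but not (C). Under (H1), the latter penalty thus gives uniqueness for every convex Hamiltonian and non-uniqueness for some nonconvex one.

## 3.4 Time-dependent equation

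Regularization in time alone reduces (4) to Lemma 3. This is a form of the tangential regularization described in [15].

***Lemma 4***

*Assume (H2). Let $\varphi$ and $\psi$ be a sub- and a super-solution of (4), let $\eta>0$, and suppose that*
$$\Delta=\max_{t,v,i}\{\varphi_i(t,v)-\psi_i(t,v)-\eta(T-t)\}>0. \tag{14}$$
*Then there is a maximizer $(t_0,v_0,i)$ near which $g_i$ does not coincide with any time-independent $g$ such that $(F_i,g)$ is admissible.*

**(Proof of Lemma 4)**

Suppose the contrary. Let $(\bar t,\bar s,\bar v,i)$ maximize
$$\varphi_i(t,v)-\psi_i(s,v)-\eta(T-t)-\frac{(t-s)^2}{2\varepsilon}.$$
Along a sequence $\varepsilon\to0$, the index $i$ is fixed, $(\bar t-\bar s)^2/\varepsilon\to0$, and $(\bar t,\bar v,i)$ tends to a maximizer of (14) [20, Proposition 3.7]. For small $\varepsilon$, we therefore have $\bar t,\bar s<T$, and $g_i=g(v)$ near $(\bar t,\bar v)$ and $(\bar s,\bar v)$, with $(F_i,g)$ admissible.

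Set $\tau=(\bar t-\bar s)/\varepsilon$ and
$$U(v)=\max_t\{\varphi_i(t,v)-(\tau-\eta)(t-\bar t)-N(t-\bar t)^2\},$$
$$W(v)=\min_s\{\psi_i(s,v)-\tau(s-\bar s)+N(s-\bar s)^2\}.$$
Take $N>1/\varepsilon$ so large that all optimizers are less than $T$. Expanding $(t-s)^2$ about $(\bar t,\bar s)$ shows that $U-W$ is maximal at $\bar v$, and that $\bar t,\bar s$ are the only optimizers for $v=\bar v$.

Let $v\in\mathring\Omega$ and $p\in D^+U(v)$, and let $t$ be a corresponding optimizer. Then
$$F_i(t,v,p)\le g_i^*(t,v)+\tau-\eta+2N(t-\bar t)-\mathcal L_i\varphi(t,v). \tag{15}$$
Thus $U$ is Lipschitz in $\mathring\Omega$. By (6) and upper semicontinuity, it is Lipschitz on $\Omega$.

Consequently, as $v\to\bar v$, we have $t\to\bar t$ and $\varphi_i(t,v)\to\varphi_i(\bar t,\bar v)$. By (15) and (H2), $\limsup|p|\le C_1(1+|\tau|)$, with $C_1$ independent of $\varepsilon$. Hence hypothesis (i) of Lemma 3 holds for $F=F_i(\bar s,\bar v,\cdot)$, with
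$$c_1=\tau-\eta-\mathcal L_i\varphi(\bar t,\bar v)+e_\varepsilon,\qquad e_\varepsilon=C_0C_1|\bar t-\bar s|(1+|\tau|)+\mu(|\bar t-\bar s|)\to0 .$$

Along the sequences in hypothesis (ii), the optimizers for $W$ similarly tend to $\bar s$, and the values of $\psi_i$ converge. So (ii) holds with $c_2=\tau-\mathcal L_i\psi(\bar s,\bar v)$.

The largest component of $\varphi(\bar t,\bar v)-\psi(\bar s,\bar v)$ is the $i$th, and it is positive. Therefore $c_2-c_1\ge\eta-e_\varepsilon>0$, contrary to Lemma 3. □

Lemmas 1 and 4 give the following result.

***Proposition 2***

*Assume (H2) and $\delta\ge0$. If the $g_i$ are bounded and time-independent and every $(F_i,g_i)$ is admissible, then comparison holds for (4), and (4) has exactly one solution.*

# 4. Application to a moving target range

We return to the dam model (1)–(3), with data given on a time interval $[0,T_0]$. The thresholds $a$ and $b$ are only assumed to be continuous.

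A *filling curve* of regime $i$ is a solution of $\dot\gamma=Q_i-\underline q+\varpi(t,\gamma)$. An *emptying curve* is defined with $\bar q$ in place of $\underline q$. Consider the following condition.

**(D)** In every regime, $\{t:\gamma(t)=a_t\}$ is a null set for every filling curve $\gamma$, and $\{t:\gamma(t)=b_t\}$ is a null set for every emptying curve $\gamma$.

The reason for (D) is physical. If the lower threshold rises along a filling curve, a reservoir that starts slightly below it cannot catch up while the regime persists.

***Proposition 3***

*Consider (4) with (1)–(3) and continuous $a,b$.*

*(a) For all $T\in(0,T_0]$ and $y>0$, a sub-solution lies below a super-solution whenever one of them is continuous.*

*(b) If (D) holds, then for all $T\in(0,T_0]$ and $y>0$, comparison holds and there is exactly one solution.*

*(c) If (D) fails, there is $T\in(0,T_0]$ such that, for every $y>\max f$, comparison fails and no continuous solution exists.*

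Part (a) is in line with the shifting arguments of [1, 4, 9]. For (b), we use a shift that vanishes on a filling curve. The remaining error is absorbed by an integral in time, as in the theory of time-measurable Hamiltonians [5].

**(Proof of Proposition 3)**

The reflection $v\mapsto\bar V-v$, $q\mapsto\underline q+\bar q-q$ exchanges the two thresholds and the two kinds of curves. It therefore suffices to treat the lower threshold.

*Step 1: moving coordinates for (a) and (b).* If $\varphi\not\le\psi$, then (14) holds for some $\eta>0$. The penalty is locally constant away from the thresholds. By Lemma 4, we may thus assume that a maximizer $(t_0,v_0,i)$ has $v_0=a_{t_0}$. Note that $t_0<T$.

Set $R=\bar q-\underline q$. In case (b), let $x_0=0$. In case (a), fix $x_0<0$ with $3L|x_0|<R$ and $v_0-x_0<\bar V$. Let $\gamma$ be the filling curve of regime $i$ with $\gamma(t_0)=v_0-x_0$.

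We use the coordinate $x=v-\gamma(t)$, and write $u=\varphi_i$ and $w=\psi_i$ in this coordinate. The Hamiltonian becomes
$$G(t,x,p)=\max_{0\le r\le R}\{(r-\beta(t,x))p-f(t,\underline q+r,i)\},$$
where $\beta(t,x)=\varpi(t,\gamma(t)+x)-\varpi(t,\gamma(t))$. The function $\beta$ is Lipschitz, and $|\beta|\le L|x|$.

Fix a small compact neighborhood $\mathcal N$ of $(t_0,x_0)$ in $[0,T)\times\mathbb R$ on which $3L|x|\le R$ and $0<v<b_t$. With $\hat a=a-\gamma$, we have near $\mathcal N$
$$g^*=y\chi_{\{x\le\hat a(t)\}},\qquad g_*=y\chi_{\{x<\hat a(t)\}}. \tag{16}$$

*Step 2: deformation of the sub-solution.* Write $x_\pm=\max\{\pm x,0\}$. For small $\varepsilon>0$, set
$$k(t)=\varepsilon e^{-3Lt},\qquad X(t,x)=x+k(t)x_-^2,\qquad u^\varepsilon(t,x)=u(t,X(t,x)).$$
The map $(t,x)\mapsto(t,X)$ is a $C^1$ diffeomorphism near $\mathcal N$. For $r\in[0,R]$, define $\hat r$ by
$$\beta(t,X)-\hat r=X_t+X_x(\beta(t,x)-r).$$
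Then
$$\hat r=(1-2kx_-)r+3Lkx_-^2+\big[\beta(t,X)-\beta(t,x)+2kx_-\beta(t,x)\big].$$
The bracket has absolute value at most $3Lkx_-^2$. Hence
$$0\le\hat r\le(1-2kx_-)R+6Lkx_-^2\le R,\qquad |\hat r-r|=O(\varepsilon).$$
Apply the sub-solution inequality with the control $\hat r$. By the chain rule and the uniform continuity of $f$,
$$-\tau+G(t,x,p)\le(g^*-\mathcal L_i\varphi)(t,X)+o(1)\qquad\text{for }(\tau,p)\in D^+u^\varepsilon(t,x). \tag{17}$$
The error tends to $0$ with $\varepsilon$, uniformly in all the other variables.

*Step 3: doubling the variables.* In case (a), set $\varrho=0$. In case (b), the zeros of $\hat a$ in the time range of $\mathcal N$ form a compact null set. Choose a continuous $\varrho\ge0$ that equals $y$ on this set and satisfies $\int_0^T\varrho\le\varepsilon$. Set
$$\Theta=\eta(T-t)+\int_t^T\varrho+(t-t_0)^2+(x-x_0)^2,\qquad \Pi=ne^{-2Lt}x_+^2,$$
and maximize over $\mathcal N\times\mathcal N$ the function
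$$u^\varepsilon(t,x)-w(s,\xi)-\Theta(t,x)-\Pi(t,x)-n\big[(t-s)^2+(x-\xi)^2\big].$$
Along a subsequence $n\to\infty$, the terms containing $n$ tend to $0$. Both points tend to a maximizer $(t_\varepsilon,x_\varepsilon)$ of $u^\varepsilon-w-\Theta$ on $\mathcal N\cap\{x\le0\}$, and the values of $u^\varepsilon$ and $w$ converge to their values there.

The lower limit of this last maximum as $\varepsilon\to0$ is at least $\Delta$. In case (b), or if $\varphi$ is continuous, this follows by evaluating at $(t_0,x_0)$. If $\psi$ is continuous, evaluate at the point $(t_0,x)$ with $X(t_0,x)=x_0$. By (14) and semicontinuity, it follows that
$$(t_\varepsilon,x_\varepsilon)\to(t_0,x_0),\quad u^\varepsilon(t_\varepsilon,x_\varepsilon)\to u(t_0,x_0),\quad w(t_\varepsilon,x_\varepsilon)\to w(t_0,x_0). \tag{18}$$

For small $\varepsilon$ and large $n$, we can therefore use (17) and the super-solution inequality at the maximum points. Since $-\Pi_t+(r-\beta)\Pi_x\ge0$ for all $r\ge0$, the derivatives of $\Pi$ can be dropped from (17). Moreover, $G$ is Lipschitz in $p$, and
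$$G(t,x,p_n)-G(s,\xi,p_n)\to0\quad\text{for }p_n=2n(x-\xi).$$
Subtract the two inequalities and let $n\to\infty$. With $X_\varepsilon=X(t_\varepsilon,x_\varepsilon)$, we get
$$\eta+\varrho(t_\varepsilon)+\mathcal L_i\varphi(t_\varepsilon,X_\varepsilon)-\mathcal L_i\psi(t_\varepsilon,x_\varepsilon)\le g^*(t_\varepsilon,X_\varepsilon)-g_*(t_\varepsilon,x_\varepsilon)+o(1).$$
By (18) and semicontinuity, the difference of the coupling terms has lower limit at least $\mathcal L_i(\varphi-\psi)(t_0,x_0)\ge0$.

If $x_\varepsilon<0$, then $X_\varepsilon>x_\varepsilon$, and the difference of the penalties is nonpositive by (16). For small $\varepsilon$, the equality $x_\varepsilon=0$ can occur only in case (b). The difference then equals $y\chi_{\{\hat a(t_\varepsilon)=0\}}\le\varrho(t_\varepsilon)$. In either event $\eta\le o(1)$, a contradiction. With Lemma 1, this proves (a) and (b).

*Step 4: proof of (c).* Let $\gamma$ be a filling curve of regime $i$ for which the closed set $Z=\{t:\gamma(t)=a_t\}$ has positive measure. Let $T>0$ be a density point of $Z$. Take $h>0$ so small that $\gamma$ stays in $\mathring\Omega$ on $[t_1,T]$, where $t_1=T-h$. Write $\bar f=\max f$ and $\kappa=\kappa_i$, and let $|\cdot|$ denote Lebesgue measure.

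Set $\Sigma=\{(t,v):t_1\le t\le T,\ v\le\gamma(t)\}$ and
$$\varphi_j(t,v)=-\kappa yh(T-t)+\chi_{\{j=i\}}\,\chi_\Sigma(t,v)\;y\,|Z\cap[t,T]| .$$
This function is upper semicontinuous, vanishes at $T$, and satisfies (6).

Let $(\tau,p)\in D^+\varphi_i(t,v)$ with $t<T$ and $v\in\mathring\Omega$. Follow the trajectory of regime $i$ from $(t,v)$ with any constant outflow $q$. If it starts in $\Sigma$, it stays there for a short time. Also, $g^*=y$ at points of $\Sigma$ with $t\in Z$. Since $Z$ is closed, forward difference quotients give
$$-\tau-(Q_i-q+\varpi)p\le g^*(t,v)-\kappa yh .$$
As $f\ge0$ and $\mathcal L_i\varphi\le\kappa yh$, the $i$th sub-solution inequality holds. For $j\ne i$, it holds because $p=0$, $\tau\ge0$, and $\mathcal L_j\varphi\le0$.

Next set
$$\bar\psi(t)=(y+\bar f)(T-t),\qquad \zeta(t)=y\,|[t,T]\setminus Z|+\big(\bar f+\kappa(y+\bar f)h\big)(T-t).$$
Define $\psi_j=\bar\psi$ everywhere, except that
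$$\psi_i(t,\gamma(t))=\min\{\bar\psi(t),\zeta(t)\}\qquad(t_1\le t\le T).$$
This function is lower semicontinuous and nonnegative.

Let $(\tau,p)\in D^-\psi_j(t,v)$ with $t<T$. If $\psi_j(t,v)=\bar\psi(t)$, then $-\tau\ge y+\bar f$ and $\mathcal L_j\psi\ge0$. Also $F_j\ge-\bar f$ by (1), so the super-solution inequality holds.

Otherwise $j=i$, $v=\gamma(t)$, and $\psi_i(t,v)=\zeta(t)$. Forward difference quotients along $\gamma$ give
$$-\tau-\dot\gamma p\ge y\chi_{\{t\notin Z\}}+\bar f+\kappa(y+\bar f)h .$$
The inequality then follows from $F_i\ge-\dot\gamma p-\bar f$, $\mathcal L_i\psi\ge-\kappa(y+\bar f)h$, and $g_*\le y\chi_{\{t\notin Z\}}$.

Since $T$ is a density point of $Z$,
$$(\varphi_i-\psi_i)(t_1,\gamma(t_1))\ge(y-\bar f)h-o(h).$$
For $y>\bar f$ this is positive when $h$ is small, so comparison fails. A continuous solution would lie between $\varphi$ and $\psi$ by (a), which is impossible. □

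*Remark 3*

Condition (D) holds if $a$ and $b$ are differentiable almost everywhere and, for every $i$ and almost every $t$,
$$\dot a_t\ne Q_i-\underline q+\varpi(t,a_t),\qquad \dot b_t\ne Q_i-\bar q+\varpi(t,b_t).$$
A seasonal threshold may therefore pass through the critical speeds. At those times the dynamics are neither normally controllable in the sense of [15] nor transversal to the threshold.

In contrast, (D) fails for $\varpi=0$ and $a_t=a_0+(Q_i-\underline q)t$. Thus the uniqueness of continuous solutions asserted in [1] for the time-dependent equation is correct, but comparison of semicontinuous sub- and super-solutions needs a further hypothesis even for smooth thresholds.

# 5. Conclusions

For steady, discounted, coercive systems on an interval, we characterized the bounded additive penalties compatible with the comparison principle. Conditions (A) and (B) are exact for convex Hamiltonians, and (C) is precisely the extra condition needed without convexity. For the dam model with a moving target range, (D) is exact for comparison over all horizons and weights.

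The necessity statements concern these families of equations, so a particular equation may have a unique solution even if the conditions fail. We retained the capacity condition (1), and, like [1], we studied the optimality equation without proving the dynamic programming principle. Lemma 2 relies on the order of the real line, and a corresponding characterization for several connected reservoirs is left open.

# References

[1] H. Yoshioka, Y. Yoshioka, Regime-switching constrained viscosity solutions approach for controlling dam-reservoir systems, arXiv:2001.02070.

[2] H. Yoshioka, Mathematical and computational approaches for stochastic control of river environment and ecology: from fisheries viewpoint, arXiv:2007.09978.

[3] C. Di Girolami, M. Gaïgi, V. Ly Vath, S. Scotti, Dam management in the era of climate change, arXiv:2508.02636.

[4] H. M. Soner, Optimal control with state-space constraint I, SIAM J. Control Optim. 24 (1986).

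[5] H. Ishii, Hamilton–Jacobi equations with discontinuous Hamiltonians on arbitrary open sets, Bull. Fac. Sci. Engrg. Chuo Univ. 28 (1985).

[6] H. Ishii, Perron's method for Hamilton–Jacobi equations, Duke Math. J. 55 (1987).

[7] A. Tourin, A comparison theorem for a piecewise Lipschitz continuous Hamiltonian and application to shape-from-shading problems, Numer. Math. 62 (1992).

[8] P. Soravia, Boundary value problems for Hamilton–Jacobi equations with discontinuous Lagrangian, Indiana Univ. Math. J. 51 (2002).

[9] K. Deckelnick, C. M. Elliott, Uniqueness and error analysis for Hamilton–Jacobi equations with discontinuities, Interfaces Free Bound. 6 (2004).

[10] G. M. Coclite, N. H. Risebro, Viscosity solutions of Hamilton–Jacobi equations with discontinuous coefficients, arXiv:math/0303288.

[11] X. Chen, B. Hu, Viscosity solutions of discontinuous Hamilton–Jacobi equations, Interfaces Free Bound. 10 (2008).

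[12] C. De Zan, P. Soravia, Cauchy problems for noncoercive Hamilton–Jacobi–Isaacs equations with discontinuous coefficients, Interfaces Free Bound. 12 (2010).

[13] M. Garavello, P. Soravia, Optimality principles and uniqueness for Bellman equations of unbounded control problems with discontinuous running cost, NoDEA 11 (2004).

[14] F. Camilli, A. Siconolfi, Hamilton–Jacobi equations with measurable dependence on the state variable, Adv. Differential Equations 8 (2003).

[15] G. Barles, E. Chasseigne, An illustrated guide of the modern approaches of Hamilton–Jacobi equations and control problems with discontinuities, arXiv:1812.09197.

[16] P.-L. Lions, P. Souganidis, Well-posedness for multi-dimensional junction problems with Kirchoff-type conditions, Rend. Lincei Mat. Appl. 28 (2017).

[17] N. Forcadel, R. Monneau, Beyond uniqueness: relaxation calculus of junction conditions for coercive Hamilton–Jacobi equations, arXiv:2502.03840.

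[18] I. Ohavi, Strong comparison principle for fully nonlinear partial differential equations with Hamiltonians discontinuous in all variables, arXiv:2606.14481.

[19] H. Ishii, S. Koike, Viscosity solutions for monotone systems of second-order elliptic PDEs, Comm. Partial Differential Equations 16 (1991).

[20] M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992).
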